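# Statistics-Driven Data Synthesization: A Sharp Trade-off between Release Size and Prediction for Sobolev Kernel Ridge Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two-stage synthesis generates inputs from summary statistics of $n$ confidential records and labels them by kernel ridge regression (KRR). Liu, Lin, Fan and Zhou (2026) bound the error of KRR retrained on the release by the original-data rate $n^{-r/(2r+s)}$ plus a total variation term. We determine how small the additional term can be. We consider Sobolev kernels of order $\beta>d/2$ on $[0,1]^d$ with $d\ge3$, source exponent $r\in[1/2,1]$ and capacity exponent $s\le d/(2\beta)$. The synthesizer sees the sample covariance and the exact marginals on a family of proper subsets that cover the columns. With $m$ released rows, the best worst-case error is of order $m^{-r/\omega}$ until it reaches the original-data rate, where $\omega$ is the value of an explicit linear program. The lower bound holds for every such synthesizer, every fixed hybrid weight below one, every pairing rule and all ridge parameters. A partitioning algorithm attains it without logarithmic loss. For small $s$, $\omega$ equals $s$ times the fractional edge cover number of the retained marginals.

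## 1. Introduction

Hospitals, firms and statistical agencies often want outside analysts to build predictive models from records that cannot be shared. Many synthetic data methods respond by measuring a few low-dimensional statistics of the table and generating new rows from them. The analyst, however, is judged by prediction error on the real population, which depends on the joint distribution.

Liu et al. (2026) connect these goals in two stages. The first draws a Latin hypercube from the column marginals and the covariance matrix, and blends each synthetic point with an original record that receives weight $\alpha$. The second labels the result with a KRR model fitted to the original data. For a user who refits KRR with parameter $\lambda^*$, they state the error bound

$$
\frac{2(1-\alpha)}{\lambda^*}\|\rho-\rho^*\|_{tv}+C\,n^{-r/(2r+s)},
$$

where $\rho$ and $\rho^*$ are the real and synthetic input distributions. We call $n^{-r/(2r+s)}$ the *reference rate*. The retained statistics do not control the first term, because distributions with equal marginals and covariance can be mutually singular.

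A better first stage might remove this term, or the statistics might be insufficient for any first stage. For Sobolev kernels, well-specified targets and users who apply KRR, we show that both cases occur and locate the boundary between them.

### 1.1. Contributions

On the methodological side, we prove in the setting of Sections 2 and 4 that order $n^{\omega/(2r+s)}$ rows are necessary and sufficient for the reference rate. The lower bound hides a small subpopulation that neither the exact empirical marginals nor the sample covariance can locate. The upper bound samples every region that the marginals cannot rule out. It needs no closeness between the real and synthetic distributions.

For a data provider, the result says which statistics a release of the original size requires. With the Matérn-3/2 kernel and unrestricted input distributions, column marginals and covariance suffice for $r=1/2$ exactly when $d\le6$, and for $r=1$ exactly when $d\le11$. In high dimensions the order of the marginals must grow linearly with $d$.

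### 1.2. Organization

Section 2 gives the setting and earlier work. Section 3 presents the algorithm, Section 4 the two theorems, and Section 5 their consequences. Section 6 concludes. The theorems are proved in the appendices.

## 2. Problem Setting and Related Work

### 2.1. Problem setting

Let $\mathcal X=[0,1]^d$ with $d\ge3$. The original data $D=\{(x_i,y_i)\}_{i=1}^n$ satisfy $y_i=f^\star(x_i)+\epsilon_i$, with i.i.d. inputs $x_i\sim\rho$ and independent $N(0,\sigma^2)$ noise. For a kernel $K$, KRR returns

$$
f_{D,\lambda}=\arg\min_{f\in\mathcal H_K}\frac1{|D|}\sum_{(x,y)\in D}(f(x)-y)^2+\lambda\|f\|_K^2 .
$$

Let $\mathcal E$ be a family of nonempty proper subsets of $[d]$ whose union is $[d]$. Write $\hat\rho$ for the empirical input distribution and $\hat\rho_E$ for its marginal on the columns $E$. The *retained statistics* $T$ consist of $(\hat\rho_E)_{E\in\mathcal E}$ and the sample covariance matrix of the inputs.

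**Definition 1.** An *$\mathcal E$-driven strategy* with budget $m$ and hybrid weight $\alpha\in[0,1)$ has three steps.

1. It generates at most $m$ points $v_i\in\mathcal X$ as an arbitrary randomized function of $T$.
2. It forms $z_i=\alpha x_{\pi(i)}+(1-\alpha)v_i$. The pairing $\pi$ may depend on all of $D$ and on the $v_i$, and it may reuse records.
3. It releases $D^*=\{(z_i,f_{D,\lambda}(z_i))\}_i$.

The user computes $f^{DK}=f_{D^*,\lambda^*}$ and incurs the $L^2(\rho)$ error $\|f^{DK}-f^\star\|_\rho$.

The algorithm of Liu et al. has this form with $m=n$ and $\mathcal E=\{\{1\},\dots,\{d\}\}$, when its points are kept in the cube and each bandwidth is computed from the values of its own column. Step 2 is the blend that their algorithm computes. Its law generally differs from the mixture $\alpha\rho+(1-\alpha)\rho^*$ used in their analysis.

### 2.2. Related work

One line of work studies learning from marginal-preserving data. Li et al. (2023) analyse Bayesian-network synthesizers. Zhou et al. (2024) prove upper and lower bounds on the excess empirical risk of linear models, with the label among the attributes in the marginals. Theirs is the closest lower bound known to us. In our setting a full regression model supplies the labels, and the marginals only determine where it is evaluated.

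A second line concerns mismatch between training and test inputs. Xu et al. (2023) show that accurate feature distributions are unnecessary for consistency when the downstream model is well specified. Ma et al. (2023) obtain optimal KRR rates under likelihood-ratio conditions. Odunlami et al. (2026) study classification under density-ratio conditions and in the singular case. Wu et al. (2026) ask how many fresh teacher-labelled inputs a student needs in linear regression. We instead optimize over all ways of placing the inputs from given marginals.

Several of our tools are classical. The refinement rule comes from Birman and Solomyak (1967), who apply it to a known measure. Kesseböhmer and Niemann (2022) relate such partitions to spectral asymptotics. We count cells by the join-size bound of Atserias et al. (2013), a consequence of Shearer's inequality. The lower bound uses margin-preserving moves, as in Diaconis and Sturmfels (1998), built from the anchored decomposition described by Kuo et al. (2010). The analysis of $f_{D,\lambda}$ follows Caponnetto and De Vito (2007) and Lin et al. (2017).

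## 3. Marginal-Driven Data Synthesization

Throughout, $K(x,x)\le1$ and $\mathcal H_K$ is the Sobolev space $H^\beta(\mathcal X)$ with an equivalent norm, where $\beta>d/2$. Matérn and Wendland kernels are examples (Wendland 2005). Put

$$
\gamma=2\beta-d,\qquad b=\lceil\beta\rceil .
$$

For a cube $Q$, let $\ell(Q)$ be its side and $Q_E$ its projection on $E$. Let $G(Q)$ be the centres of the $b^d$ congruent subcubes of $Q$.

The error made on $Q$ by using only the values on $G(Q)$ is governed by $\hat\rho(Q)\ell(Q)^\gamma$. The synthesizer does not know $\hat\rho(Q)$, but it knows the upper bound $\min_E\hat\rho_E(Q_E)$. Call a dyadic cube *flagged at level $\theta$* if

$$
\hat\rho_E(Q_E)\,\ell(Q)^\gamma>\theta\quad\text{for every }E\in\mathcal E .
$$

Let $\mathcal P_\theta$ be the finite partition obtained from $\mathcal X$ by repeatedly splitting each flagged cube into its $2^d$ children.

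**Algorithm 1** (budget $m\ge b^d$, hybrid weight $\alpha$).

- *Stage 1, synthesis.* Take the smallest $\hat\theta\in\{1,\frac12,\frac14,\dots\}$ with $b^d|\mathcal P_{\hat\theta}|\le m$. Generate the points of $G(Q)$ for all $Q\in\mathcal P_{\hat\theta}$.
- *Stage 1, hybrid.* Blend all points of $G(Q)$ with one record lying in $Q$. Use any record if $Q$ contains none.
- *Stage 2.* Label the blended points by $f_{D,\lambda}$.

The level $\hat\theta$ exists because $\mathcal P_1=\{\mathcal X\}$ and $|\mathcal P_\theta|\to\infty$ as $\theta\to0$. Stage 1 uses neither $r$ nor $s$.

## 4. Theoretical Verification

Let $L_K$ be the integral operator of $K$ on $L^2(\rho)$, and let $\mathcal N_\rho(\mu)=\operatorname{Tr}(L_K(L_K+\mu I)^{-1})$. Fix $r\in[\frac12,1]$, $s\in(0,\frac d{2\beta}]$ and $C_0>1$.

**Assumption 1.** We have $f^\star=L_K^rh^\star$ with $\|h^\star\|_\rho\le1$, and $\mathcal N_\rho(\mu)\le C_0\mu^{-s}$ for all $\mu>0$.

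This is the assumption of Liu et al. in the well-specified range. For $s=d/(2\beta)$ and large $C_0$, every $\rho$ satisfies the capacity condition, by Lemma 2. Define

$$
\omega=\max_{t,\,a_1,\dots,a_d}\Big\{\sum_{j=1}^da_j:\ 0\le a_j\le t,\ \ \sum_{j\in E}a_j\le\min(s,\,1-\gamma t)\ \text{ for all }E\in\mathcal E\Big\}.\tag{1}
$$

Constants below may depend on $K,d,\mathcal E,r,s,C_0,\sigma,\alpha,\delta$. They do not depend on $n$, $m$, $\rho$ or $f^\star$.

**Theorem 1 (lower bound).** Fix $\alpha\in[0,1)$ and $\delta\in(0,1)$. There is $c>0$ such that, whenever $1\le m\le c\,n^{\omega/(2r+s)}$, every $\mathcal E$-driven strategy with budget $m$ and weight $\alpha$ admits a pair $(\rho,f^\star)$ satisfying Assumption 1 for which, with probability at least $1-\delta$,

$$
\inf_{\lambda,\lambda^*>0}\|f^{DK}-f^\star\|_\rho\ge c\,m^{-r/\omega}.
$$

**Theorem 2 (upper bound).** Fix $\alpha\in[0,1)$ and $\delta\in(0,1)$, and let Assumption 1 hold. Run Algorithm 1 with $m\ge b^d$ and $\lambda=n^{-1/(2r+s)}$. Let $D^*$ consist of its output, optionally together with any further inputs labelled by $f_{D,\lambda}$. If $0<\lambda^*\le\lambda/|D^*|$, then with probability at least $1-\delta$,

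$$
\|f^{DK}-f^\star\|_\rho\le C\big(m^{-r/\omega}+n^{-r/(2r+s)}\big).
$$

We make three comments.

- *The optimal additional term.* The total variation term can be replaced by $m^{-r/\omega}$, and by nothing of smaller order in the range where it dominates. Theorem 1 covers cross-validated and oracle ridge parameters. Its hard distributions are discrete and depend on $m$.
- *Repairing an existing release.* Suppose $\omega<2r+s$, and take any $n$-row release labelled by $f_{D,\lambda}$. Overwriting about $n^{\omega/(2r+s)}=o(n)$ of its rows by Algorithm 1 gives the reference rate, with the tuning of Theorem 2. Any row-wise disclosure frequency, including the location-based measure of Liu et al., changes by $o(1)$. We make no other privacy claim.
- *The covariance matrix.* Theorem 1 grants it and Algorithm 1 ignores it. It therefore does not improve the worst-case order.

## 5. Statistics–Prediction Trade-off

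**Corollary 1.** In the setting of Section 4, the following hold.

1. Budgets $m_n$ permit the reference rate in probability, uniformly under Assumption 1, if and only if $\liminf m_n/n^{\omega/(2r+s)}>0$. For $m_n=n$, the condition is $\omega\le2r+s$.
2. If $s\le1/(1+\gamma)$, then $\omega=s\,\tau(\mathcal E)$. Here $\tau(\mathcal E)$ is the fractional edge cover number, the minimum of $\sum_E\chi_E$ over $\chi\ge0$ with $\sum_{E\ni j}\chi_E\ge1$ for all $j$.
3. If $\mathcal E$ consists of all $k$-element sets, $1\le k<d$, then
$$\omega=\min\Big\{\frac{sd}k,\ \frac d{k+\gamma}\Big\}.$$

*Proof.* Part 1 combines the theorems. For part 2, keeping only the constraints $a\ge0$ and $\sum_{j\in E}a_j\le s$ gives the value $s\tau(\mathcal E)$ by duality. Every solution of this relaxation is feasible in (1) with $t=s$. For part 3, averaging over permutations lets us take all $a_j$ equal to some $a$, and then $t=a$. The constraints become $ka\le s$ and $(k+\gamma)a\le1$. ∎

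As an example, take $\gamma=3$. This covers the Matérn-3/2 and $C^2$ Wendland kernels, including the three-dimensional kernel in the experiments of Liu et al. With $s=d/(d+3)$ we get $\omega=d/(k+3)$. The smallest order $k$ for which $n$ rows permit the reference rate is as follows.

| $d$ | 3 | 6 | 7 | 11 | 12 | 20 | $d\to\infty$ |
|---|---|---|---|---|---|---|---|
| $r=1/2$ | 1 | 1 | 2 | 4 | 4 | 8 | $\sim d/2$ |
| $r=1$ | 1 | 1 | 1 | 1 | 2 | 4 | $\sim d/3$ |

Where the entry exceeds one, the best worst-case error from column marginals and covariance is of order $n^{-4r/d}$.

## 6. Conclusions

For Sobolev KRR in the well-specified range, the linear program (1) determines the cost of generating synthetic inputs from marginals. Two questions remain open here. One is the corresponding exponent for other kernels, or for $r<1/2$. The other is whether a user who exploits the exact form of the KRR labels can beat Theorem 1. Remark 1 shows that, for $r=1/2$, no user can do so when the labels are the true regression values.

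## Appendix A. Notation and Sobolev Estimates

We write $\lesssim$ and $\asymp$ for inequalities up to constants, also in the order of positive operators. Dyadic cubes are half-open, except at the upper boundary of $\mathcal X$, so each generation is a partition. The cube $cQ$ is the concentric dilation of $Q$, and the double $2Q$ is taken open.

For a finite measure $\nu$, let $L_\nu=\int K_x\otimes K_x\,d\nu$ on $\mathcal H_K$, so that $\langle f,L_\nu f\rangle_K=\int f^2d\nu$. The quantity $\mathcal N_\nu(\mu)=\operatorname{Tr}(L_\nu(L_\nu+\mu)^{-1})$ is monotone and subadditive in $\nu$. Write $L$, $\hat L$ and $L_Z$ for the operators of $\rho$, of $\hat\rho$ and of the empirical distribution of the released inputs. Then

$$
f_{D,\lambda}=(\hat L+\lambda)^{-1}(\hat Lf^\star+\zeta),\qquad \zeta=\frac1n\sum_i\epsilon_iK_{x_i},\qquad f^{DK}=(L_Z+\lambda^*)^{-1}L_Zf_{D,\lambda}.\tag{2}
$$

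Let $|f|_Q$ be the Sobolev–Slobodeckij seminorm of order $\beta$ on $Q$. For disjoint cubes, $\sum_Q|f|_Q^2\lesssim\|f\|_K^2$. By translating and dilating one smooth function, fix bumps $\psi_Q$ that equal $1$ on $Q$ and vanish outside $\frac32Q$.

**Lemma 1.** Let $Q\subseteq\mathcal X$ be a cube and $f\in\mathcal H_K$.

(a) Some polynomial $P$ of degree less than $b$ satisfies $\sup_Q|f-P|^2\lesssim\ell(Q)^\gamma|f|_Q^2$.

(b) If $Q'\subseteq Q$ is a cube of side at least $(1-\alpha)\ell(Q)$, then
$$\sup_Qf^2\lesssim\sum_{z\in G(Q')}f(z)^2+\ell(Q)^\gamma|f|_Q^2 .$$

(c) For finitely many cubes $Q_i$ of side at most one with disjoint doubles, $\|\sum_ic_i\psi_{Q_i}\|_K^2\lesssim\sum_ic_i^2\ell(Q_i)^{-\gamma}$.

*Proof.* Part (a) is the Bramble–Hilbert lemma (Dupont and Scott 1980, including fractional orders), combined with the Sobolev embedding and scaling. The grid $G(Q')$ determines polynomials of degree less than $b$, so $\sup_Q|P|\lesssim\max_{G(Q')}|P|$. This gives (b).

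For (c), estimate the norm on $\mathbb R^d$. The integer-order terms follow from scaling and disjoint supports. If $\beta$ has fractional part $\beta'>0$, let $F$ be a derivative of order $\lfloor\beta\rfloor$ of the sum, and consider $\iint|F(x)-F(x')|^2|x-x'|^{-d-2\beta'}$. Pairs in a common double contribute at most the sum of the squared seminorms of the individual terms. For other pairs use $2F(x)^2+2F(x')^2$. A point of $\frac32Q_i$ is at distance at least $\ell(Q_i)/4$ from the complement of $2Q_i$, so these pairs contribute at most a constant times $\sum_i\ell(Q_i)^{-2\beta'}\int_{2Q_i}F^2$. Both sums have the claimed order. ∎

**Lemma 2.** If $\nu$ is carried by $M$ dyadic cubes of side $\ell$, then $\mathcal N_\nu(\mu)\lesssim M+\nu(\mathcal X)\ell^\gamma/\mu$.

*Proof.* Let $\Pi$ project onto the span of the $K_z$, with $z$ in the grids of these cubes. Lemma 1(b) gives $\|(I-\Pi)K_x\|_K^2\lesssim\ell^\gamma$ on the cubes. The operator $L_\nu(L_\nu+\mu)^{-1}$ is at most $I$ and at most $L_\nu/\mu$. Its trace is therefore at most $\operatorname{rank}\Pi+\mu^{-1}\int\|(I-\Pi)K_x\|_K^2\,d\nu$. ∎

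## Appendix B. Proofs

### B.1. Construction of the hard distributions

Take an optimal solution of (1) with $t=\max_ja_j>0$, and put $u=\max_E\sum_{j\in E}a_j$. Since $\mathcal E$ covers $[d]$,

$$
t\le u\le s,\qquad u+\gamma t\le1.\tag{3}
$$

Set $\theta=(\delta/(3m))^{1/\omega}$ and $g=\lceil2(b+1)/(1-\alpha)\rceil$. Let $\kappa=\alpha/4$ if $\alpha>0$, and $\kappa=1/4$ otherwise. Let $1/\ell$ be the least power of two that is at least $2g\theta^{-t}/\kappa$, so $\ell\asymp\theta^t$. The set of *sites* is

$$
\Omega=\prod_{j=1}^d\{1-qg\ell:\ q=1,\dots,\lceil\theta^{-a_j}\rceil\}\subseteq[1-\kappa,\,1-g\ell]^d,\qquad|\Omega|\ge\theta^{-\omega}=3m/\delta .
$$

The *cluster* at a site $x$ is $\mathcal C_x=\{x+i\ell\mathbf e_1:0\le i\le b\}$. All atoms below lie on the lattice $\ell\mathbb Z^d\cap\mathcal X$.

**Lemma 3.** For each cluster point $\xi$ there is an integer-valued signed measure $c_\xi$ with the same $\mathcal E$-marginals and the same moments of order at most two as $\delta_\xi$. Its total variation is at most a constant $C_d$, and each of its atoms has a zero coordinate.

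*Proof.* For $A\subseteq[d]$, let $\xi_A$ agree with $\xi$ on $A$ and vanish elsewhere. Put

$$
\Gamma_A(\xi)=\sum_{A'\subseteq A}(-1)^{|A\setminus A'|}\delta_{\xi_{A'}} .
$$

Möbius inversion gives $\delta_\xi=\sum_A\Gamma_A(\xi)$. The measure $\Gamma_A(\xi)$ annihilates every function that is independent of some coordinate in $A$.

Call $A$ *visible* if it is contained in a member of $\mathcal E$. An invisible set has at least two elements, and all $\mathcal E$-marginals of its $\Gamma_A$ vanish. Its moments of order at most two also vanish, with one exception: if $A=\{i,j\}$, the moment of $x^{(i)}x^{(j)}$ is $\xi^{(i)}\xi^{(j)}$.

For each invisible pair, division with remainder gives $\xi^{(i)}\xi^{(j)}=q\ell+q'\ell^2$ with integers $0\le q,q'\le1/\ell$. Replace $\Gamma_{\{i,j\}}(\xi)$ by

$$
\Gamma_{\{i,j\}}(q\ell\mathbf e_i+\mathbf e_j)+\Gamma_{\{i,j\}}(q'\ell\mathbf e_i+\ell\mathbf e_j).
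$$

Delete the other invisible terms and keep the visible ones. The result $c_\xi$ has the required marginals and moments. Its atoms have a zero coordinate because visible sets are proper and $d\ge3$. ∎

Let $\mathcal B$ be the union of the supports of all $c_\xi$, over all clusters. Let $\nu_x$ give mass $\theta^{1-\gamma t}$ to each point of $\mathcal B\cup\mathcal C_x$.

**Lemma 4.** We have $|\mathcal B|\lesssim\theta^{-u}$, $\nu_x(\mathcal X)\lesssim\theta^{1-\gamma t-u}\le1$, and $\mathcal N_{\nu_x}(\mu)\lesssim\mu^{-s}$ for all $\mu>0$.

*Proof.* The set $\mathcal B$ is covered by boundedly many pieces of two kinds.

- For a visible $A$, the points $\xi_A$ number $O(\prod_{j\in A}\theta^{-a_j})$. They lie in a box with sides $O(\theta^{t-a_j})$ for $j\in A$ and zero otherwise.
- The remaining atoms lie on axis-parallel unit segments, each containing $O(\theta^{-t})$ lattice points.

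The first two claims follow from (3).

For $\mu\le\theta$, bound $\mathcal N_{\nu_x}(\mu)$ by the number of atoms. For $\mu\ge1$, bound it by $\nu_x(\mathcal X)/\mu$. For $\theta\le\mu\le1$, use dyadic cubes of side in $(\mu^t/2,\mu^t]$. Since $\theta^{t-a_j}\le\mu^{t-a_j}$, each box meets $O(\prod_{j\in A}\mu^{-a_j})$ of them, and each segment meets $O(\mu^{-t})$. Lemma 2 and (3) give

$$
\mathcal N_{\nu_x}(\mu)\lesssim\mu^{-u}+\theta^{1-\gamma t-u}\mu^{\gamma t-1}\le2\mu^{-s}.\qquad∎
$$

Take a large constant $B\ge2(b+1)C_d$ and a small constant $\eta>0$. Put $p=\eta\theta^{1-\gamma t}/B$. The lattice point $o=\frac12(\mathbf e_1+\mathbf e_2)$ has a zero coordinate and is not in $\mathcal B$. Let $\rho_0$ give mass $Bp$ to each point of $\mathcal B$ and the remaining mass to $o$. For small $\eta$ that remainder is at least $1/2$. For $x\in\Omega$, define

$$
\rho_x=\rho_0+p\sum_{\xi\in\mathcal C_x}(\delta_\xi-c_\xi).
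$$

This is a probability measure. Points of $\mathcal B$ have mass in $[Bp/2,2Bp]$, and every atom has mass at least $p$. Since $\rho_x\le2\eta\nu_x+\delta_o$, Lemma 4 gives, for small $\eta$,

$$
\mathcal N_{\rho_x}(\mu)\le\mathcal N_{\nu_x}\Big(\frac\mu{2\eta}\Big)+\frac1{1+\mu}\le(C\eta^s+1)\mu^{-s}\le C_0\mu^{-s}.\tag{4}
$$

The measures $\rho_x$ and $\rho_0$ have the same population marginals and covariance. Sampling fluctuations could still reveal $x$, and the next lemma rules this out.

**Lemma 5.** For every $n$, the laws of $T$ under $\rho_x$ and $\rho_0$ are within $C(\eta+B^{-1/2})$ in total variation, where $C$ depends only on $d$ and $b$.

*Proof.* We use two facts from Barbour et al. (1992, Chapter 1). First, $d_{TV}(\mathrm{Bin}(n,q),\mathrm{Poi}(nq))\le q$. Second, for $A\subseteq\mathbb Z_{\ge0}$ the equation $\Lambda\phi(j+1)-j\phi(j)=1_A(j)-\mathrm{Poi}(\Lambda)(A)$ has a solution with $|\phi|\le\Lambda^{-1/2}$ and increments at most $1/\Lambda$ in absolute value.

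If $Y\sim\mathrm{Poi}(\Lambda')+k$ with an integer $k\ge0$, then

$$
\mathbb E[\Lambda\phi(Y+1)-Y\phi(Y)]=(\Lambda-\Lambda'-k)\,\mathbb E\phi(Y+1)+k\,\mathbb E[\phi(Y+1)-\phi(Y)].
$$

Exchanging the two laws when $k<0$, we obtain for every integer $k$

$$
d_{TV}\big(\mathrm{Poi}(\Lambda')+k,\mathrm{Poi}(\Lambda)\big)\le\frac{|\Lambda'+k-\Lambda|}{\sqrt{\Lambda\wedge\Lambda'}}+\frac{|k|}{\Lambda\wedge\Lambda'}.\tag{5}
$$

Let $n_w$ count the records at $w$, and set

$$
\tilde n=\sum_{w\notin\mathcal C_x}n_w\delta_w+\sum_{\xi\in\mathcal C_x}n_\xi c_\xi .
$$

By Lemma 3, $T$ is the same function of $\tilde n$ under both distributions. Let $U$ consist of $\mathcal C_x$ and the supports of $c_\xi$ for $\xi\in\mathcal C_x$. Then $|U|\le C$ and $q:=\rho_x(U)=\rho_0(U)\le C\eta$.

The two distributions agree off $U$, and $\tilde n(U)$ is the number of records in $U$. Hence the conditional law of the counts off $U$, given $\tilde n|_U$, is the same under both. It suffices to compare the laws of $\tilde n|_U$.

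At a total cost of $2q$, replace the binomial number of records in $U$ by a Poisson number. The counts in $U$ are then independent Poisson variables. For $w\in U\setminus\mathcal C_x$, put $S_w=\sum_{\xi\in\mathcal C_x}c_\xi(w)n_\xi$. Under $\rho_x$, given the cluster counts, the $\tilde n_w$ are independent with laws $\mathrm{Poi}(Bnp-\mathbb ES_w)+S_w$. Under $\rho_0$ they are independent with law $\mathrm{Poi}(Bnp)$.

Both Poisson parameters are at least $Bnp/2$. Also $\mathbb E|S_w-\mathbb ES_w|\le C\sqrt{np}$ and $\mathbb E|S_w|\le Cnp$. Summing (5) over $w$ and averaging over the cluster counts gives $CB^{-1/2}$. ∎

Fix $B$ and $\eta$ so that the bound in Lemma 5 is at most $\delta/3$. From now on they are constants, and $p\ell^\gamma\asymp\theta$.

### B.2. Proof of Theorem 1

*Step 1: a site is missed.* Say that $x$ is missed if $|v_i-x|_\infty\ge g\ell/2$ for all $i$. Sites are $g\ell$-separated, so at most $m$ of them are not missed. Hence some site $x$ is missed with probability at least $1-\delta/3$ under $\rho_0$. Take $\rho=\rho_x$. By Lemma 5, $x$ is missed with probability at least $1-2\delta/3$ under $\rho$.

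On this event, every released input $z$ satisfies $|z-x|_\infty\ge\ell$. This is immediate for $\alpha=0$. For $\alpha>0$ there are two cases.

- If the paired record lies in $\mathcal C_x$, then $|z-x|_\infty\ge(1-\alpha)g\ell/2-b\ell\ge\ell$.
- Otherwise the record has a zero coordinate $j$. Then $z^{(j)}\le1-\alpha$ and $x^{(j)}\ge1-\kappa$, so the distance is at least $3\kappa\ge\ell$.

*Step 2: the target.* Let

$$
\Delta=\sum_{i=0}^b(-1)^i\binom biK_{x+i\ell\mathbf e_1}.
$$

The functional $\langle\Delta,\cdot\rangle_K$ annihilates polynomials of degree less than $b$. Lemma 1(a) on $x+[0,b\ell]^d$ therefore gives $\|\Delta\|_K^2\lesssim\ell^\gamma$.

For a lattice point $w$, let $\psi_w$ be the bump of the cube of side $\ell/2$ centred at $w$. We have $\langle\Delta,\psi_x\rangle_K=1$ and $\|\psi_x\|_K^2\lesssim\ell^{-\gamma}$, so $\|\Delta\|_K^2\asymp\ell^\gamma$. Let $\Pi$ project onto the span of the released $K_z$. If $x$ is missed, then $\Pi\psi_x=0$, and so $\|(I-\Pi)\Delta\|_K^2\gtrsim\ell^\gamma$. Thus, for a constant $c_1\in(0,\frac12)$,

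$$
\|\Pi\Delta\|_K\le(1-2c_1)\|\Delta\|_K.\tag{6}
$$

We have $\Delta=L_Kh$, where $h(x+i\ell\mathbf e_1)=(-1)^i\binom bi/p$ and $h=0$ elsewhere. Here $\|h\|_\rho\asymp p^{-1/2}$ and $\|L_K^{1/2}h\|_\rho=\|\Delta\|_K$. Hölder's inequality in the spectral decomposition gives

$$
\|L_K^{1-r}h\|_\rho\le\|\Delta\|_K^{2-2r}\|h\|_\rho^{2r-1}\lesssim p^{-1/2}\theta^{1-r}.
$$

Set $f^\star=c_2\sqrt p\,\theta^{r-1}\Delta$ with a small constant $c_2$. Together with (4), this gives Assumption 1. Also $\|f^\star\|_K\asymp\theta^{r-1/2}$.

*Step 3: the noise.* Let $\bar\epsilon_w$ be the average noise at an observed atom $w$, and put $f_\epsilon=\sum_w\bar\epsilon_w\psi_w$. Then $\zeta=\hat Lf_\epsilon$. By (2), for all $\lambda,\lambda^*>0$,

$$
f^{DK}\in\operatorname{ran}\Pi,\qquad\|f^{DK}\|_K\le\|f^\star\|_K+\|f_\epsilon\|_K.\tag{7}
$$

There are $O(\theta^{-s})$ atoms, and $\mathbb E[1_{n_w>0}/n_w]\le2\,\mathbb E[1/(n_w+1)]\le2/(np)$. Lemma 1(c) yields

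$$
\frac{\mathbb E\|f_\epsilon\|_K^2}{\|f^\star\|_K^2}\lesssim\frac{\theta^{-s}}{np\ell^\gamma\,\theta^{2r-1}}\asymp\frac{m^{(2r+s)/\omega}}n .
$$

If the constant $c$ in the theorem is small enough, Markov's inequality gives $\|f_\epsilon\|_K\le c_1\|f^\star\|_K$ with probability at least $1-\delta/3$.

*Step 4: conclusion.* On both events, (6) and (7) give

$$
\langle\Delta,f^{DK}\rangle_K\le(1-2c_1)(1+c_1)\|\Delta\|_K\|f^\star\|_K\le(1-c_1)\langle\Delta,f^\star\rangle_K .
$$

Since $\langle\Delta,f\rangle_K=\langle h,f\rangle_\rho$, it follows that

$$
\|f^\star-f^{DK}\|_\rho\ge\frac{c_1\|\Delta\|_K\|f^\star\|_K}{\|h\|_\rho}\asymp\sqrt{p\ell^\gamma}\,\theta^{r-1/2}\asymp\theta^r\asymp m^{-r/\omega}.\qquad∎
$$

**Remark 1.** Suppose the labels are the exact values $f^\star(z_i)$ and the pairing ignores the responses. The unit-norm targets $\pm\psi_x/\|\psi_x\|_K$ then give identical releases whenever $x$ is missed. Their $L^2(\rho)$ distance is at least a constant times $\sqrt\theta$. Hence, for all $m$ and $n$, every estimator has error $\gtrsim m^{-1/(2\omega)}$ for one of them with probability at least $(1-\delta)/2$.

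### B.3. Error decomposition

**Proposition 1.** Under the conditions of Theorem 2, with probability at least $1-\delta/2$,
$$\|f^{DK}-f^\star\|_\rho\lesssim\vartheta^r,\qquad\vartheta=\max(\lambda,\hat\theta).$$

*Proof.* Assumption 1 gives $f^\star=L^{r-1/2}g^\star$ with $\|g^\star\|_K\le1$. Hence

$$
\|(L+\mu)^{-1/2}f^\star\|_K\le\mu^{r-1}\quad\text{for all }\mu>0.\tag{8}
$$

Put $\Xi=\lambda^{-1/2}\|(L+\lambda)^{-1/2}(L-\hat L)\|$. Computing variances, in Hilbert–Schmidt norm for $\Xi$, gives

$$
\mathbb E\,\Xi^2\le\frac{\mathcal N_\rho(\lambda)}{n\lambda}\le C_0,\qquad\mathbb E\|(L+\lambda)^{-1/2}\zeta\|_K^2=\frac{\sigma^2\mathcal N_\rho(\lambda)}n\le\sigma^2C_0\lambda^{2r}.
$$

With probability at least $1-\delta/2$, therefore, $\Xi\lesssim1$ and $\|(L+\lambda)^{-1/2}\zeta\|_K\lesssim\lambda^r$. We work on this event.

For $f\in\mathcal H_K$, the numbers $A=\|(L+\lambda)^{1/2}f\|_K$ and $\hat A=\|(\hat L+\lambda)^{1/2}f\|_K$ satisfy $A^2\le\hat A^2+\Xi A\hat A$. Thus $L+\lambda\le(1+\Xi)^2(\hat L+\lambda)$. Since $f_{D,\lambda}-f^\star=(\hat L+\lambda)^{-1}(\zeta-\lambda f^\star)$, (8) gives

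$$
\|(L+\lambda)^{1/2}(f_{D,\lambda}-f^\star)\|_K\lesssim\lambda^r.\tag{9}
$$

Every $Q\in\mathcal P_{\hat\theta}$ is unflagged, so $\hat\rho(Q)\ell(Q)^\gamma\le\hat\theta$. If $Q$ contains a record, the release contains $G(Q')$ for a subcube $Q'=\alpha x_i+(1-\alpha)Q$ of $Q$. Multiply Lemma 1(b) by $\hat\rho(Q)$ and sum over $Q$ to get

$$
\hat L\lesssim|D^*|L_Z+\hat\theta I .
$$

Let $R=\lambda^*(L_Z+\lambda^*)^{-1}$. Since $|D^*|\le\vartheta/\lambda^*$, we obtain $L+\vartheta\lesssim\vartheta R^{-1}$. Equivalently, $\|(L+\vartheta)^{1/2}R(L+\vartheta)^{1/2}\|\lesssim\vartheta$. By (8) and (9),

$$
\|Rf_{D,\lambda}\|_\rho\lesssim\vartheta\|(L+\vartheta)^{-1/2}f_{D,\lambda}\|_K\lesssim\vartheta\big(\vartheta^{r-1}+\vartheta^{-1/2}\lambda^{r-1/2}\big)\lesssim\vartheta^r .
$$

Finally, $f^{DK}-f^\star=(f_{D,\lambda}-f^\star)-Rf_{D,\lambda}$, and (9) bounds the first term. ∎

### B.4. Size of the partition

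For a dyadic cube put $J(Q)=\rho(Q)\ell(Q)^\gamma$. Let $H(\mu)$ count the dyadic cubes, of all sizes, with $J(Q)>\mu$.

**Lemma 6.** Under Assumption 1, $H(\mu)\lesssim\mu^{-s}$.

*Proof.* Fix an integer $i\ge2$ with $3^d2^{-i\gamma s}\le\frac12$. Call a counted cube $Q$ *crowded* if some dyadic cube of the same size, equal to or touching $Q$, has $J>2^{i\gamma}\mu$. At most $3^dH(2^{i\gamma}\mu)$ cubes are crowded.

Suppose $Q$ and $Q'$ are counted and uncrowded, and their doubles meet. If $\ell(Q')\le2^{-i}\ell(Q)$, then $Q'\subset3Q$. The ancestor of $Q'$ of side $\ell(Q)$ would then make $Q$ crowded. The two sides therefore differ by a factor less than $2^i$, so each such double meets boundedly many others. Greedy selection gives a family $\mathcal F$ with disjoint doubles that contains a fixed fraction of the uncrowded cubes.

For $f=\sum_{Q\in\mathcal F}c_Q\psi_Q$, Lemma 1(c) gives

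$$
\|f\|_\rho^2\ge\sum_Qc_Q^2\rho(Q)\ge c\mu\|f\|_K^2 .
$$

So $L$ has at least $|\mathcal F|$ eigenvalues of size at least $c\mu$, and $|\mathcal F|\le2\mathcal N_\rho(c\mu)\lesssim\mu^{-s}$. Consequently

$$
\mu^sH(\mu)\le\tfrac12(2^{i\gamma}\mu)^sH(2^{i\gamma}\mu)+C .
$$

Iterate, using $H(\mu)=0$ for $\mu\ge1$. ∎

Fix $\theta\in(0,\frac12]$. Let $N_k$ count the pairs $(E,S)$ in which $E\in\mathcal E$, $S\subseteq[0,1]^E$ is dyadic of side $2^{-k}$, and $\hat\rho_E(S)2^{-k\gamma}>\theta$.

**Lemma 7.** We always have $\sum_kN_k2^{k\gamma}\lesssim\theta^{-1}$. With probability at least $1-\delta/2$, we also have $\sum_kN_k\lesssim\theta^{-s}$.

*Proof.* For fixed $E$, summing over the counted cubes $S$ gives

$$
\sum_S\theta\,\ell(S)^{-\gamma}=\int\sum_{S\ni x}\frac\theta{\hat\rho_E(S)\ell(S)^\gamma}\,d\hat\rho_E(x).
$$

The terms of the inner sum are below one and grow by a factor at least $2^\gamma$ per generation. The sum is thus at most $(1-2^{-\gamma})^{-1}$, which proves the first claim.

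By subadditivity of $\min(1,\cdot)$, we have $\sum_kN_k\le|\mathcal E|\sum_Q\min(1,\hat\rho(Q)\ell(Q)^\gamma/\theta)$. Jensen's inequality, Lemma 6 and $s<1$ give

$$
\mathbb E\sum_kN_k\le|\mathcal E|\sum_Q\min\Big(1,\frac{J(Q)}\theta\Big)=\frac{|\mathcal E|}\theta\int_0^\theta H(\mu)\,d\mu\lesssim\theta^{-s}.
$$

Apply Markov's inequality. ∎

**Proposition 2.** On the event of Lemma 7, $|\mathcal P_\theta|\lesssim\theta^{-\omega}$.

*Proof.* Let $F_k$ count the flagged cubes of side $2^{-k}$, so that $|\mathcal P_\theta|\le1+2^d\sum_kF_k$.

We use the following bound of Atserias et al. (2013). Let $\mathcal S$ be a finite set of $d$-tuples, and let nonnegative weights $\chi_A$ on subsets of $[d]$ satisfy $\sum_{A\ni j}\chi_A\ge1$ for every $j$. Then $|\mathcal S|\le\prod_A|\mathcal S_A|^{\chi_A}$, where $\mathcal S_A$ is the projection on $A$.

Call nonnegative weights $(\chi_E)_{E\in\mathcal E}$ and $(\chi'_j)_{j\in[d]}$ a *cover* if $\chi'_j+\sum_{E\ni j}\chi_E\ge1$ for all $j$. Put $W=\sum_E\chi_E$ and $V=\sum_j\chi'_j$. The flagged cubes of generation $k$ have at most $N_k$ projections on each $E$, and at most $2^k$ on each coordinate. Hence

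$$
F_k\le N_k^W2^{kV}\quad\text{for every cover.}\tag{10}
$$

By linear programming duality, for $u,t\ge0$,

$$
\max\Big\{\sum_ja_j:\ 0\le a_j\le t,\ \sum_{j\in E}a_j\le u\ \text{ for all }E\Big\}=\min_{\text{covers}}(Wu+Vt).\tag{11}
$$

A finite list of covers suffices for all $u,t$. We may assume that each has $W\ge1$ or $(W,V)=(0,d)$. Indeed, every cover has $V\ge d-\sum_E\chi_E|E|$, and so

$$
Wu+Vt\ge(1-W)\,dt+\sum_E\chi_E\big(u+(d-|E|)t\big).
$$

For $W<1$, the right side is a convex combination of the values of covers with $(W,V)=(0,d)$ and $(W,V)=(1,d-|E|)$.

Let $\varphi(t)$ be the value of (11) at $u=\min(s,1-\gamma t)$. Its maximum on $[0,1/\gamma]$ is $\omega$. Define $t_k$ by $2^k=\theta^{-t_k}$. Flagged cubes occur only when $t_k<1/\gamma$. Lemma 7 and (10) give $F_k\lesssim\theta^{-\varphi(t_k)}$.

Split $[0,1/\gamma]$ into finitely many intervals, independent of $\theta$, on each of which $\varphi(t)$ equals $Ws+Vt$ or $W(1-\gamma t)+Vt$ for one cover in the list. If the slope is nonzero, the bounds $\theta^{-\varphi(t_k)}$ on that interval form a geometric sequence with a fixed ratio other than one. Their sum is $O(\theta^{-\omega})$. If the slope is zero, then $W\ge1$ and one of two cases holds.

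- $V=0$ and $\varphi=Ws$. Then $\sum_kF_k\le(\sum_kN_k)^W\lesssim\theta^{-Ws}\le\theta^{-\omega}$.
- $V=\gamma W$ and $\varphi=W$. Then $\sum_kF_k\le(\sum_kN_k2^{k\gamma})^W\lesssim\theta^{-W}\le\theta^{-\omega}$.

Summing over the intervals proves the claim. ∎

### B.5. Proof of Theorem 2

By Proposition 2, there is a constant $C_1$ such that, for each fixed $\theta\le\frac12$, we have $b^d|\mathcal P_\theta|\le C_1\theta^{-\omega}$ with probability at least $1-\delta/2$. Let $\theta_0$ be the smallest of $\frac12,\frac14,\dots$ with $C_1\theta_0^{-\omega}\le m$, and put $\theta_0=1$ if there is none. In either case $\theta_0\lesssim m^{-1/\omega}$, and $\hat\theta\le\theta_0$ with probability at least $1-\delta/2$. Proposition 1 then gives, with probability at least $1-\delta$,

$$
\|f^{DK}-f^\star\|_\rho\lesssim\max(\lambda,\theta_0)^r\lesssim n^{-r/(2r+s)}+m^{-r/\omega}.\qquad∎
$$
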